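# The Depth Needed to Learn a Sparse Degree-Balanced Block Model, With and Without Persistent Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how deep a graph neural network must be to learn a sparse stochastic block model from one graph without node features. The graph has $N$ nodes, a fixed positive block matrix, and the same expected degree $d>1$ in every community. The network may use arbitrary update functions, unlimited width and precision, and global pooling in every layer. We prove that the critical depth is $\log_d\log N+O(1)$. If the depth falls short of this by a diverging amount, every output has asymptotically the same law as on an Erdős–Rényi graph, however strong the communities are. A constant number of further layers is enough to reconstruct all but $\varepsilon N$ edges. For $d\ge4$ we then prove that persistent homology removes the barrier: the same reconstruction is possible at constant depth with one zero-dimensional persistence layer, which uses $N^{o(1)}$ filtrations of the whole graph and treats tied nodes equally. In symmetric models above the Kesten–Stigum threshold, both architectures weakly recover the memberships and estimate the block matrix to any fixed accuracy. The positive results concern expressive power and make no claim about training.

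## 1 Introduction

Graph neural networks (GNNs) build node embeddings by passing messages along edges and pooling over the graph. Topological neural networks add persistent homology to this computation. Chen, Guo & Ma motivate their SBM-TNN architecture by questioning whether a GNN can learn topology, community memberships and block connection probabilities together, with valid uncertainty estimates. They supply these ingredients from outside, through a fitted stochastic block model (SBM) and persistence features of several filtrations. Their theory concerns the fitted block model, so two questions remain. Is message passing really unable to learn the blocks? If so, does topology help?

We answer both questions for sparse block models whose communities share one expected degree, so that degrees do not reveal memberships. The usual locality argument does not settle the first question. With pooling, a network sees the exact number of nodes of every neighborhood type, including types that occur once. Showing that the type frequencies have the same limit in two models is therefore not enough. The two histograms must be compared in total variation.

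The second question has its own difficulty. A filtration computed at constant depth carries a bounded amount of information per node. A typical node of a sublevel set lies either in a small component or in the giant one, and learns little in both cases. Our construction uses many sublevel sets just below the percolation threshold. Each has almost no nodes in large components, yet a positive fraction of nodes lie in a large component of *at least one* of them. Persistence gives these components distinct names, from which the graph can be assembled.

All results assume a fixed positive block matrix, common expected degree $d>1$, and no node features. Our contributions are as follows.

- We prove that message passing with global pooling cannot distinguish the SBM from an Erdős–Rényi graph when its depth $L$ satisfies $\log_d\log N-L\to\infty$. It also cannot find labels correlated with the communities.
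- We prove that depth $\log_d\log N+O(1)$ suffices to reconstruct all but $\varepsilon N$ edges.
- For $d\ge4$, we obtain the same reconstruction at constant depth with one topological layer that has $N^{o(1)}$ views. In symmetric models above the Kesten–Stigum threshold, this gives an unbounded depth separation for learning both the memberships and the block matrix.

## 2 Related Work

**Graph Neural Networks.** Message passing is bounded in power by color refinement (Xu et al., 2019; Morris et al., 2019). Barceló et al. (2020) study the extension with global readouts used here. Adam-Day et al. (2024) show that broad classes of fixed networks become constant on large random graphs. Our networks may change with $N$ and may be discontinuous. Kanade et al. (2016) study the limits of local algorithms on sparse SBMs, and Baranwal (2026) studies the value of depth when informative features are present. Their local classifiers have no access to pooling.

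Our topological layer follows Horn et al. (2022), with several views as in Chen, Guo & Ma. The expressivity results of Horn et al., Immonen et al. (2023) and Ballester & Rieck (2025) concern distinguishing given graphs. We are not aware of an earlier depth separation for learning a block model.

**Stochastic Block Model.** Mossel et al. (2015) distinguish the two-community SBM from an Erdős–Rényi graph above the Kesten–Stigum threshold by counting cycles. Abbe & Sandon (2018) achieve weak recovery above that threshold for any number of communities. The link between an exponentially large likelihood ratio and weak recovery is developed by Coja-Oghlan et al. (2018), and we use a simple form of it.

**Random Graph Reconstruction.** Exact reconstruction of a sparse Erdős–Rényi graph from neighborhoods requires radius of order $\log N$ (Ding et al., 2023). Color refinement on sparse random graphs is analyzed by Verbitsky & Zhukovskii (2025) and Anastos et al. (2025). Our upper bound for message passing is an approximate analogue of these results. The lower bound uses the rewiring construction of Bordenave & Caputo (2015) and Lindeberg's replacement method. The search for exceptional members of a family of critical percolations is inspired by Häggström et al. (1997) and Benjamini & Schramm (1998).

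## 3 Block Models and Topological Neural Networks

### 3.1 Stochastic Block Models

The labels $g_1,\dots,g_N\in\{1,\dots,K\}$ are independent with law $\pi$. Given the labels, the graph $G$ contains each edge $ij$ independently with probability $B_{g_ig_j}/N$. We write $\mathbb P$ for this model and $\mathbb Q$ for the Erdős–Rényi model with edge probability $d/N$. Put $\kappa=B/d$. The *symmetric model* $\mathbb P_\lambda$ has uniform $\pi$ and
$$\kappa_{ab}=1+\lambda(K\mathbf 1\{a=b\}-1),\qquad -1/(K-1)<\lambda<1.$$
Its Kesten–Stigum threshold is $d\lambda^2=1$. We write "whp" for "with probability tending to one".

### 3.2 Message Passing with Global Pooling

All nodes start in the same state. A message-passing layer computes
$$h_i^{(\ell+1)}=\phi_\ell\Big(h_i^{(\ell)},\ \{\!\{h_j^{(\ell)}:j\sim i\}\!\},\ \{\!\{h_j^{(\ell)}:j\le N\}\!\}\Big),$$
where double braces denote multisets. A graph-level output is a function of the multiset of final states. A node-level output is a function of that multiset and the node's own state. All functions are arbitrary. They may depend on $N$ and on a random seed shared by all nodes. This covers virtual nodes and global attention without positional encodings.

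Let $c_i^L$ be the unlabeled rooted tree of non-backtracking walks of length at most $L$ from $i$, and let $H_L=\{\!\{c_i^L:i\le N\}\!\}$. The tree $c_i^L$ is equivalent to the color of $i$ after $L$ rounds of color refinement (see Krebs & Verbitsky, 2015). By induction, $h_i^{(L)}$ is a function of $(c_i^L,H_L)$ and the seed. Conversely, $L$ layers can compute $c_i^L$.

For node-level outputs $p_i$ that are probability vectors on the labels, define
$$\operatorname{ov}(p,g)=\max_{a,b}\Big|\frac1N\sum_i(\mathbf 1\{g_i=a\}-\pi_a)\,p_i(b)\Big|.$$
*Weak recovery* means that this overlap exceeds a positive constant whp. A network *$\varepsilon$-reconstructs* $G$ if, whp, its output is isomorphic to a graph obtained from $G$ by deleting at most $\varepsilon N$ edges.

### 3.3 Multi-View Topological Layer

A *view* is a real function $f$ of the current node state. It filters $G$ by the induced subgraphs $G[f\le t]$. For every view, the layer appends to the state of node $i$ the pair $(f(i),\operatorname{death}_f(i))$, where
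$$\operatorname{death}_f(i)=\inf\{t\ge f(i):\text{the component of }i\text{ in }G[f\le t]\text{ contains some }j\text{ with }f(j)<f(i)\}.$$
For injective $f$ this is the usual zero-dimensional persistence pair of $i$. With ties, all nodes of a newborn component receive the same pair, so the layer is permutation equivariant. The filtration runs over the whole graph, as in Horn et al., whereas SBM-TNN filters a subgraph around each node.

## 4 Theoretical Guarantees

**Assumption 4.1.** *The parameters $K,\pi,B$ are fixed, $B$ is symmetric, all entries of $\pi$ and $B$ are positive, and $\sum_bB_{ab}\pi_b=d>1$ for every $a$.*

**Assumption 4.2.** *The laws of the graph satisfy $\liminf_N N^{-1}\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)>0$.*

Assumption 4.1 gives all communities the same expected degree. Assumption 4.2 says that the graph contains evidence of its communities, and it is used only in Corollary 4.6. It holds for every nonconstant $\kappa$ once $d$ is large, because the chain rule gives
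$$N^{-1}\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\frac d2\sum_{a,b}\pi_a\pi_b\kappa_{ab}\log\kappa_{ab}-\log K+o(1).$$

**Theorem 4.3** (Lower bound)**.** *Suppose Assumption 4.1 holds and $\log_d\log N-L\to\infty$. Then*
$$d_{\rm TV}\big(\mathbb P(H_L\in\cdot),\ \mathbb Q(H_L\in\cdot)\big)\to0.$$
*Moreover, the node-level output of any message-passing network of depth $L$ satisfies $\operatorname{ov}(p,g)\to0$ in probability under $\mathbb P$.*

**Remark 1.** *There is no upper bound on the signal strength. By the triangle inequality, these networks cannot distinguish any two models that satisfy Assumption 4.1 with the same $d$. A confidence set computed by such a network, with asymptotic coverage $1-\alpha$ at each of these models, must therefore contain any given one of their block matrices with probability at least $1-\alpha-o(1)$, whichever model is true.*

**Theorem 4.4** (Matching upper bound)**.** *Suppose Assumption 4.1 holds. For every $\varepsilon>0$ there is $C=C(d,\varepsilon)$ such that a message-passing network of depth at most $\log_d\log N+C$ $\varepsilon$-reconstructs $G$.*

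**Theorem 4.5** (One topological layer)**.** *Suppose Assumption 4.1 holds and $d\ge4$. For every $\varepsilon>0$ there is $C=C(d,\varepsilon)$ such that a network with $C$ message-passing layers and one topological layer $\varepsilon$-reconstructs $G$. The topological layer has $\exp(O(\sqrt{\log N}\log\log N))$ views, each taking three values.*

**Remark 2.** *Both networks depend only on $N$, $d$ and $\varepsilon$. In particular, they also work under $\mathbb Q$. The separation is not explained by the width of the topological layer, since Theorem 4.3 allows unlimited width.*

**Corollary 4.6** (Learning the blocks)**.** *Suppose Assumption 4.1 holds. The following tasks can be solved by the architecture of Theorem 4.4, and by that of Theorem 4.5 if $d\ge4$, with $C$ independent of $N$.*

*(a) Under Assumption 4.2, testing $\mathbb P$ against $\mathbb Q$ with vanishing error, and weak recovery.*

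*(b) In the symmetric model, given $\delta>0$ and a compact parameter set $I$ on which $d\lambda^2>1$, computing an estimator with $|\hat\lambda-\lambda|\le\delta$ whp under every $\lambda\in I$. Assumption 4.2 holds for all these $\lambda$.*

## 5 Conclusion

On featureless, degree-balanced sparse block models with positive block matrix, message passing with pooling has critical depth $\log_d\log N+O(1)$. For $d\ge4$, one multi-view persistence layer reduces this to a constant. Our filtrations are designed by hand, and the output functions in Corollary 4.6 are not computationally efficient. We do not know whether boundedly many views suffice, or whether Theorem 4.5 extends to $1<d<4$.

## References

- E. Abbe and C. Sandon. Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.*, 2018.
- S. Adam-Day, M. Benedikt, İ. Ceylan and B. Finkelshtein. Almost surely asymptotically constant graph neural networks. *NeurIPS*, 2024.
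- M. Anastos, M. Kwan and B. Moore. Smoothed analysis for graph isomorphism. *STOC*, 2025.
- R. Ballester and B. Rieck. On the expressivity of persistent homology in graph learning. *LoG*, 2025.
- A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
- A. Barbour, L. Holst and S. Janson. *Poisson Approximation*. Oxford, 1992.
- P. Barceló et al. The logical expressiveness of graph neural networks. *ICLR*, 2020.
- I. Benjamini and O. Schramm. Exceptional planes of percolation. *Probab. Theory Related Fields*, 1998.
- C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields*, 2015.
- Y. Chen, X. Guo and S. Ma. Stochastic block model-aware topological neural networks for graph link prediction. OpenReview FBjVSPAsgs.
- A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.
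- J. Ding, Y. Jiang and H. Ma. Shotgun threshold for sparse Erdős–Rényi graphs. *IEEE Trans. Inform. Theory*, 2023.
- O. Häggström, Y. Peres and J. Steif. Dynamical percolation. *Ann. Inst. H. Poincaré Probab. Statist.*, 1997.
- M. Horn et al. Topological graph neural networks. *ICLR*, 2022.
- J. Immonen, A. Souza and V. Garg. Going beyond persistent homology using persistent homology. *NeurIPS*, 2023.
- V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inform. Theory*, 2016.
- A. Krebs and O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth. *LICS*, 2015.
- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.
- E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.
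- W. Richter. Multi-dimensional local limit theorems for large deviations. *Theory Probab. Appl.*, 1958.
- O. Verbitsky and M. Zhukovskii. Canonical labeling of sparse random graphs. *STACS*, 2025.
- K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Construction of the Filtrations

Here $d\ge4$. Throughout the appendices, "the tree" is the Galton–Watson tree with Poisson$(d)$ offspring.

**Patterns.** Every non-isolated node is of one of three kinds: a *leaf* (degree one), an *even node* (even degree), or a *carrier* (odd degree at least three). Fix a constant $r\ge3$, to be chosen in Lemma A.2. The *pattern* of a carrier is the tree of non-backtracking walks from it of length at most $r$, stopped on reaching a leaf or a carrier, with the kind of each node recorded. It is computed by $r+1$ layers.

In the tree, let $P$ be the law of the pattern $x$ of a carrier whose parent is a carrier, and let $c(x)$ be its number of carrier children. A pattern says nothing about the subtree of a carrier child except that the child is a carrier. Hence the patterns met while descending through carriers are independent with law $P$. Define the *weight* of a set $C$ of patterns by
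$$w(C)=\sum_{x\in C}c(x)P(x).$$
A *$C$-cluster* is a component of the subgraph induced by the carriers with pattern in $C$. These clusters are subcritical when $w(C)<1$.

Size-biasing the Poisson number of carrier children gives
$$w(C)=d\,P^*(C).\tag{1}$$
Here $P^*$ describes a node with two carrier neighbors and a Poisson$(d)$ number of further children with independent subtrees. This node is a carrier exactly when that number is odd.

**Switches and markers.** A *pendant star* of a carrier is an even neighbor whose other neighbors are all leaves. A carrier whose neighbors are exactly two carriers and $a$ pendant stars is a *switch* if $a=9$ and a *marker* if $a=11$. For both, $c(x)=1$, so $w=P$ on their patterns.

Put $z=de^{-d}$ and $\mu_k=z^{k+1}/k!$. By (1), the pattern whose stars have distinct odd numbers $k_1,\dots,k_a$ of leaves has weight $z\prod_i\mu_{k_i}$. All marker patterns together have weight at most $z(ze^z)^{11}<1/2$. None of these weights depends on $r$.

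Let $\beta=0.9$ and $J=\lceil(\log N)^{2/3}\rceil$.

**Lemma A.1.** *There are $j_0=j_0(d)$ and pairwise disjoint sets $S_{j,u}$ of switch patterns, for $j_0\le j\le J$ and $1\le u\le j^3$, with $\beta^j\le w(S_{j,u})<\beta^{j-1}$. There are sets $D_{j,u}$ of marker patterns with the same properties.*

*Proof.* Let $\eta$ be small and $t=\log(1/\eta)$. Choose distinct odd $k_1,\dots,k_{a-1}\le t^{0.9}$. There are at least $ct^{7.2}$ choices, and each has $z\prod_{i<a}\mu_{k_i}=e^{-o(t)}$. Let $k_a$ be the least odd number that brings the weight to at most $\eta$. Then $t^{0.9}<k_a\le t$, and by minimality the weight is at least $\eta z^2/t^2$. So the patterns of weight at most $\eta$ have total weight at least $\eta t^5$.

Build the sets in decreasing order of $j$. For each set, add unused patterns of weight at most $\beta^j/10$ until the total reaches $\beta^j$. The supply of such patterns has weight at least $cj^5\beta^j$. All sets at levels $j$ and above use at most $\sum_{j'\ge j}j'^3\beta^{j'-1}=O(j^3\beta^j)$. The supply therefore suffices for $j\ge j_0$. ∎

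For $\epsilon>0$, let $j(\epsilon)$ be the least $j$ with $\beta^{j-1}\le3\epsilon/4$. Sets at this level have weight between $\epsilon/2$ and $3\epsilon/4$. Let $x_0$ be the pattern with one carrier neighbor and two leaves. Fix $0<\epsilon_0<\min\{P(x_0),1/2\}$ with $j(\epsilon_0)\ge j_0$.

**Lemma A.2.** *For large enough $r$, there is a set $C_0$ with $1-\epsilon_0<w(C_0)<1$ that consists of all marker patterns and finitely many patterns having an even node at depth $r$.*

*Proof.* Let $y_k$ be the expected number of children of a node that begin a downward path of $k$ even nodes. Then $y_1=d(1-e^{-2d})/2>1$. By Poisson thinning,
$$y_{k+1}=d\Big[\frac{1-e^{-2d}}2-e^{-y_k}\,\frac{1-e^{-2(d-y_k)}}2\Big]\ge\frac d2(1-e^{-y_k}).$$
Since $2(1-e^{-1})>1$, induction gives $y_k>1$ for all $k$. By (1), the patterns with an even node at depth $r$ have total weight $y_{r+1}>1$.

Such a pattern prescribes a positive number of even nodes at each depth $1,\dots,r$. Given one of these numbers, the next is a nonempty sum of independent copies of a fixed nonconstant variable. Its point masses are thus at most some $\vartheta<1$. Each pattern therefore has weight at most $d\vartheta^{r-1}$, which is less than $\epsilon_0$ for large $r$. Start from the marker patterns and add these patterns one at a time until the weight exceeds $1-\epsilon_0$. ∎

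**The views.** Call $\epsilon(C)=1-w(C)$ the *deficit* of $C$. We generate a family of sets starting from $C_0$. A set $C$ is *terminal* if $\epsilon(C)\le e^{-\sqrt{\log N}}$. Otherwise its *successors* are
$$C\cup S_{j,u},\qquad j=j(\epsilon(C)),\quad u\le j^3.$$
Each step multiplies the deficit by a factor between $1/4$ and $1/2$, so the level $j$ strictly increases. There are $O(\sqrt{\log N})$ steps, each with $O((\log N)^{3/2})$ choices.

For every terminal $C$ and every $D=D_{j,u}$, take the view
$$f_{C,D}(i)=\begin{cases}0&\text{if }i\text{ is a carrier with pattern in }D,\\1&\text{if }i\text{ is a carrier with pattern in }C\setminus D,\\2&\text{otherwise.}\end{cases}$$
There are $\exp(O(\sqrt{\log N}\log\log N))$ views. A node of value $1$ has death time $1$ exactly when its $C$-cluster contains a pattern in $D$. Thus every node of a $C$-cluster learns the cluster's *fingerprint*, meaning the list of sets $D_{j,u}$ represented in it.

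## B Proofs and Lemmas

Let $p(t)$ be the probability that the tree, truncated at the depth under consideration, is isomorphic to $t$. We use three standard tools, Lemmas B.5–B.7, which are collected in Section B.5.

### B.1 Proof of Theorem 4.3

Put $\omega=d^{-L}\log N\to\infty$ and $R=\lceil\omega^{-1/4}\log N\rceil$. Then $L=o(R)$ and $R=o(\log N)$.

We reveal more information than $H_L$ and show that its likelihood ratio is almost constant on a set that is typical under both models.

**Step 1: rewiring.** Until Step 5, $\mathbb P$ and $\mathbb Q$ denote multigraph models. Given $g$, each ordered pair $(i,j)$, including $i=j$, receives a Poisson$(B_{g_ig_j}/2N)$ number of edges with tail $i$ and head $j$. The edges are listed in uniformly random order. Walks ignore orientation.

The *type* of an edge is $\tau=(t,t')$, where $t$ and $t'$ are the depth-$L$ trees of non-backtracking walks leading away from the edge at its tail and at its head. Put $p(\tau)=p(t)p(t')$. Call the type, and its edges, *light* if
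$$p(\tau)\ge e^{-\sqrt\omega d^L}=N^{-1/\sqrt\omega},$$
and *heavy* otherwise. The number $m$ of light types is $N^{o(1)}$.

Permuting heads among edges of the same type preserves every type and every $c_i^L$. To see this, associate with each half-edge the tree of walks that leave its node through other half-edges. Its depth-$(k+1)$ tree is assembled from the depth-$k$ trees of the partners of those half-edges. Each new partner had the same depth-$L$ tree as the old partner. Induction on $k$ shows that all these trees are unchanged to depth $L$.

Let $\mathcal O$ be the orbit of the edge list under permutations of heads within light types. It determines $H_L$, the heavy edges, and the multisets of tails and heads of each light type.

**Step 2: the heavy edges.**

**Lemma B.1.** *Under both models, whp the heavy edges form a forest whose components have diameter less than $R$.*

*Proof.* Add to the multigraph a fixed path or cycle $\gamma$ with $k\le R$ edges, and condition on its labels. Loops and double edges count as cycles. Explore to depth $L+1$ from the nodes of $\gamma$, without using its edges. Let $W_{i,r}$ be the variable of Lemma B.6 for the tree grown from $i$, and put
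$$Y_i=d^{-L}\sum_{r\le L}2(L-r+1)W_{i,r}.$$
The sum $\sum_{r\le L}(L-r+1)d^{r-L}$ is bounded. So Lemma B.6 and Jensen's inequality give $\mathbb Ee^{\theta Y_i}\le C$ on the tree, for constants $\theta,C>0$.

Bounding $p(t)$ below by the probability of one ordering of $t$ gives $-\log p(t)\le\sum_x\varphi(k_x)$. Here $\varphi(k)=d+\log k!$, the sum is over nodes above the last generation, and $k_x$ is the number of children of $x$. If there is no surplus edge, a node at depth $r$ below $i$ appears at most $2(L-r+1)$ times in the types of the edges of $\gamma$. Hence
$$\sum_{e\in\gamma}-\log p(\tau_e)\le d^L\sum_{i\in\gamma}Y_i.$$
If all edges of $\gamma$ are heavy, it follows that $\sum_iY_i\ge k\sqrt\omega$.

Suppose next that $\gamma$ is a path of length $R$ and there is exactly one surplus edge. That edge affects the types of only $O(L)$ edges of $\gamma$, so heaviness still forces $\sum_iY_i\ge R\sqrt\omega/2$.

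Let $b=\max B_{aa'}$, and note that $b^R=N^{o(1)}$. By the Mecke formula and Lemma B.5, the expected number of heavy cycles of length at most $R$ is at most
$$\sum_{k=1}^Rb^k\big[(Ce^{-\theta\sqrt\omega})^k+N^{-1+o(1)}\big]\to0.$$
The expected number of heavy paths of length $R$ is at most
$$Nb^R\big[C^Re^{-\theta R\sqrt\omega/2}+N^{-2+o(1)}\big]\to0,$$
because $R\sqrt\omega\ge\omega^{1/4}\log N$. ∎

**Step 3: the likelihood ratio.** Suppose the heavy edges form a forest. Since $\kappa\pi=\mathbf 1$,
$$\nu(g)=\prod_i\pi_{g_i}\prod_{ij\text{ heavy}}\kappa_{g_ig_j}$$
is a probability measure. It has marginals $\pi$ and is independent across heavy components.

Let $M_\tau$ be the number of edges of light type $\tau$. Let $T_0$ be the vector of label counts of all nodes, minus $N\pi$. Let $T_\tau$ list the label counts of the tails and of the heads of type $\tau$, each minus $M_\tau\pi$. The vector $T=(T_0,(T_\tau)_\tau)$ has dimension $N^{o(1)}$ and is a function of $(\mathcal O,g)$.

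Given $g$, the likelihood ratio of an edge list is $\exp(-T_0^{\mathsf T}BT_0/2N)\prod_{ij}\kappa_{g_ig_j}$, with the product over edges. The measure $\mathbb Q$ is uniform on each orbit. Averaging over the orbit gives
$$\frac{\mathbb P(\mathcal O,g)}{\mathbb Q(\mathcal O)}=\nu(g)\Psi,\qquad\Psi=e^{-T_0^{\mathsf T}BT_0/2N}\prod_\tau\Psi_\tau.\tag{2}$$
Here $\Psi_\tau$ is the average of $\prod\kappa$ over all matchings of the tails and heads of type $\tau$.

Draw $M_\tau$ independent label pairs from the law $\pi_a\kappa_{ab}\pi_b$. Then $\Psi_\tau$ equals the joint probability of the two observed count vectors, divided by the product of their marginal probabilities. After the last label is dropped from each count vector, the steps have support containing zero and all unit vectors, so Lemma B.7 applies. It gives a constant $c_*>0$ and a quadratic form $q_*$, both depending only on $(\pi,\kappa)$, with
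$$\Psi_\tau=c_*\exp\Big\{\frac{q_*(T_\tau)}{M_\tau}+O\Big(M_\tau^{-1/2}+\frac{|T_\tau|^3}{M_\tau^2}\Big)\Big\}\qquad\text{for }|T_\tau|\le M_\tau^{0.6}.\tag{3}$$

Put $\bar M_\tau=Ndp(\tau)/2=N^{1-o(1)}$. Call an orbit *typical* if the following hold.

1. Its heavy edges form a forest, and each component has at most $N^{o(1)}$ nodes and incident half-edges.
2. $|M_\tau-\bar M_\tau|\le N^{0.505}$ for every light $\tau$.
3. Every entry of $\operatorname{Cov}_\nu(T)$ is within $N^{0.505}$ of the corresponding entry of a deterministic matrix $\Sigma_N$.

We can choose $\Sigma_N$, and the bound in the first condition, so that $\mathcal O$ is typical whp under *both* models. Indeed, on the event of Lemma B.1, each entry of $\operatorname{Cov}_\nu(T)$ is a sum over nodes of a function of the unlabeled, oriented ball of radius $R+L+2$. So is each $M_\tau$. The unlabeled tree has the same law in both models, and Lemmas B.5 and B.6 apply.

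Each coordinate of $T$ is also a sum of local functions. Its mean on the tree is zero, because each label has law $\pi$ given the shape. Thus $|T|\le\rho:=N^{0.51}$ whp under $\mathbb P$.

Define the deterministic quadratic form
$$q(s)=-\frac{s_0^{\mathsf T}Bs_0}{2N}+\sum_\tau\frac{q_*(s_\tau)}{\bar M_\tau}.$$
For typical orbits and $|T|\le2\rho$, formula (3) gives, uniformly,
$$\Psi=(1+o(1))\,c_*^m\,e^{q(T)}.\tag{4}$$
The total error in the exponent is at most $N^{-0.47+o(1)}$.

**Step 4: comparing typical orbits.** Put $\Gamma=N^{0.03}$. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one for $|s|\le\rho$ and zero for $|s|\ge2\rho$, whose $k$th derivative has operator norm $O(\rho^{-k})$. Define
$$F=\exp\{\chi q-(1-\chi)\Gamma\}.$$
The form $q$ has norm at most $N^{-1+o(1)}$, so $|q|\le\Gamma$ on the support of $\chi$. Therefore
$$e^q\mathbf 1_{|s|\le\rho}\le F\le e^q\mathbf 1_{|s|\le2\rho}+e^{-\Gamma}.\tag{5}$$
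Also $\|\nabla^k\log F\|=O(\Gamma\rho^{-k})$. With $\eta=\Gamma/\rho=N^{-0.48}$, this yields
$$\|\nabla^kF\|\le C\eta^kF\quad(k\le3),\qquad F(s+x)\le e^{C\eta|x|}F(s).\tag{6}$$

Under $\nu$, the vector $T$ is a sum of at most $N$ independent centered vectors of norm $N^{o(1)}$, one for each heavy component. Replace them one at a time by Gaussian vectors with the same covariance. Let $\xi$ be the current summand, $\xi'$ its replacement, and $X$ the sum of the others. Taylor's formula and (6) give
$$|\mathbb EF(X+\xi)-\mathbb EF(X+\xi')|\le\eta^3N^{o(1)}\,\mathbb EF(X),\qquad\mathbb EF(X)\le2\,\mathbb EF(X+\xi).$$
All replacements together change the expectation by a factor $1+O(N^{-0.44+o(1)})$.

Now interpolate linearly between the covariance matrices $\Sigma,\Sigma'$ of two typical orbits, and let $Z_t$ be the centered Gaussian vector with the interpolated covariance. Gaussian integration by parts and (6) give
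$$\Big|\frac{\rm d}{{\rm d}t}\log\mathbb EF(Z_t)\Big|\le C\eta^2\sum_{k,l}|\Sigma_{kl}-\Sigma'_{kl}|\to0.$$
Hence there is a deterministic $a_N$ with $c_*^m\mathbb E_\nu F(T)=(1+o(1))a_N$, uniformly over typical orbits.

Since $c_*^me^{-\Gamma}\to0$, relations (2), (4) and (5) imply, for typical $\mathcal O$,
$$\mathbb P(\mathcal O,\,|T|\le\rho)\le(1+o(1))\,a_N\mathbb Q(\mathcal O),\qquad\mathbb P(\mathcal O)\ge\big((1-o(1))a_N-o(1)\big)\mathbb Q(\mathcal O).$$
Summing the first inequality over typical orbits gives $a_N\ge1-o(1)$. The second then gives $\mathbb P(\mathcal O)\ge(1-o(1))\mathbb Q(\mathcal O)$ on a set of $\mathbb Q$-probability $1-o(1)$. So the two laws of $\mathcal O$ are at total variation distance $o(1)$.

**Step 5: simple graphs.** We show that, in either model, conditioning on simplicity changes the law of $\mathcal O$ by $o(1)$.

Divide the light edges into classes according to their type and the label of their head. Condition on $g$ and on the orbit under permutations of heads within classes. This information determines $\mathcal O$. Conditionally, the matchings in the classes are independent and uniform. By Lemma B.5, whp each class size is within $N^{0.505}$ of a deterministic value $N^{1-o(1)}$.

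Let $X$ count loops and pairs of parallel non-loop edges. When the heavy edges form a forest, there are three sorts of potential defect:

- a tail and a head of one class at the same node;
- a tail and a head of one class at the two ends of a heavy edge;
- two half-edges at one node that can be matched to two half-edges at another.

A defect of the first two sorts occurs with probability equal to the reciprocal of its class size. A defect of the third sort occurs with probability $1+O(N^{-1+o(1)})$ times the product of two such reciprocals.

For given classes, the numbers of potential defects of the first two sorts are sums of local functions. The number of the third sort is a sum of products of two such sums, up to an error $N^{1+o(1)}$. Lemma B.5 shows that the conditional mean of $X$ is $\zeta_N+o_P(1)$ for a deterministic $\zeta_N$. This sequence is bounded, because $\mathbb EX=O(1)$.

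A fixed number of defects on disjoint half-edges occur together with $1+o(1)$ times the product of their probabilities. The potential defects that use a given half-edge have total probability at most $N^{-1+o(1)}$. Two distinct defects that occur and share a half-edge force a triple edge, so tuples containing such a pair have unconditional expected number $O(1/N)$. Thus the $k$th conditional factorial moment of $X$ is $\zeta_N^k+o_P(1)$. By the Bonferroni inequalities, the conditional probability of $X=0$ is $e^{-\zeta_N}+o_P(1)$. This proves the claim.

Given $g$ and simplicity, the edges are independent with probabilities $B_{g_ig_j}/(N+B_{g_ig_j})$. This law is at squared Hellinger distance $O(1/N)$ from the one in Section 3.1. The probability of simplicity given $g$ converges in probability to a positive constant, so the law of $g$ also changes by $o(1)$. The first assertion of the theorem follows.

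**Step 6: memberships.** A node-level output is constant on each set $\{i:c_i^L=t\}$. Hence
$$\operatorname{ov}(p,g)\le\max_a\frac1N\sum_t\Big|\sum_{i:\,c_i^L=t}(\mathbf 1\{g_i=a\}-\pi_a)\Big|.$$
There are $N^{o(1)}$ trees with $p(t)\ge e^{-\sqrt\omega d^L}$. By Lemma B.5, whp each contributes at most $N^{0.505}$ to the sum. On the tree, $-\log p(t)$ has mean $O(d^L)$. So by Markov's inequality, the remaining trees account for an expected fraction $O(\omega^{-1/2})+o(1)$ of the nodes. ∎

### B.2 Proof of Theorem 4.4

We begin with a reduction that is also used for Theorem 4.5. Regard the node states produced by a network as colors. A *beacon* is a nonempty connected set of nodes that is a union of color classes. A *search rule* explores the descendants of a node $v$. It either fails, or returns a connected subset of the subtree of $v$ whose distance from $v$ is at most two.

**Lemma B.2.** *Suppose a coloring and a search rule, both possibly depending on $N$, satisfy the following.*

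*(i) On the tree, the rule succeeds with probability at least a constant $p_0>0$. The nodes within any fixed distance of those it visits number $N^{o(1)}$ whp.*

*(ii) For each fixed $h$, whp all but $o(N)$ nodes $i$ of $G$ have this property: every set returned by running the rule, away from $i$, at a node at distance $h$ from $i$ is a beacon.*

*Then $C(d,p_0,\varepsilon)$ further message-passing layers suffice to $\varepsilon$-reconstruct $G$.*

*Proof.* Let $Z$ be the set of nodes from which two non-backtracking walks of length $h$ start along different edges. Let $U\subset Z$ consist of those whose color is unique after $h+2$ further rounds of refinement.

From a node $i$, explore the ball of radius $h$, run the rule at every node on its boundary, and explore a further distance $2h+5$. By (i) and Lemma B.5, whp this finds no surplus edge for all but $o(N)$ nodes $i$.

Suppose it finds beacons $\mathcal K_1,\mathcal K_2$ in two different branches at $i$, at distances $l_1,l_2\le h+2$. Any node with the same refined color as $i$ has the same distances to them. It therefore lies on a walk of length $l_1+l_2$ between them inside the explored tree. There is only one such walk, and $i$ occupies the prescribed position on it. Hence $i\in U$.

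Let $\mathcal Z_k$ be the size of generation $k$ of the tree. The probability that some branch reaches depth $h$ but contains no successful search is at most
$$d\,\mathbb E\big[(1-p_0)^{\mathcal Z_{h-1}};\ \mathcal Z_{h-1}>0\big].$$
This tends to zero as $h\to\infty$, since $\mathcal Z_k$ tends to zero or infinity. By Lemma B.5, a large constant $h$ makes $|Z\setminus U|/N$ as small as we wish, whp. The squared degrees sum to $O(N)$ whp. By Cauchy–Schwarz, we can thus arrange that at most $\varepsilon N$ edges touch $Z\setminus U$. Let $\hat G$ be $G$ without those edges.

The graph $G-Z$ has no cycle and no path of length $2h$. After $2h+2$ more layers, each of its nodes knows its whole component, rooted at itself, and the colors of the $U$-neighbors of every node in that component. Each node of $U$ knows its neighbors in $U$. Pooling now gives the graph on $U$ and the number of attached trees of each kind. This determines $\hat G$ up to isomorphism. ∎

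**Large trees are unlikely.** We claim that every tree $t$ truncated at depth $k\ge2$ satisfies
$$d\,p(t)\le\exp\big(-\#\{\text{nodes of }t\text{ at depth at most }k-2\}\big).\tag{7}$$
The largest point mass of Poisson$(\mu)$ is at most $(2e\mu)^{-1/2}$ (Barbour et al., 1992). It is also at most $e^{-\min(\mu,1)}$, because it is nonincreasing in $\mu$ and equals $e^{-\mu}$ for $\mu\le1$.

Let $q_l$ be the Poisson$(d)$ probabilities. The numbers of children of the root that have $l$ children are independent Poisson$(dq_l)$ variables. For $k=2$ we obtain
$$p(t)\le e^{-\sum_l\min(dq_l,1)}\le e^{-\min(d,\sqrt{2ed})}\le\frac1{ed}.$$
For $k>2$, let $t_1,t_2,\dots$ be the subtrees of the root, with multiplicity. Then $d\,p(t)\le de^{-d}\prod_i d\,p(t_i)$. Since $de^{-d}\le e^{-1}$, induction proves (7).

**Unique colors.** Take $L=\lceil\log_d(3\log N)\rceil+3$ and color the nodes by $c_i^L$. Call a branch of depth $L-1$ *large* if it has at least $3\log N$ nodes at depth $L-3$. By (7), each large shape has probability at most $N^{-3}$. By Lemmas B.5 and B.6, the probability that $G$ contains two disjoint isomorphic large tree branches, hanging from distinct nodes outside both, is at most
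$$O(N^2)\sum_{t\text{ large}}p(t)^2+o(1)=o(1).$$

Suppose that $v\ne v'$ have the same color, that their balls of radius $3L+3$ are trees, and that $v$ has three large branches. If their distance exceeds $2L$, we obtain such a pair of branches at once. Otherwise, two large branches of $v$ point away from $v'$. At least one of the two corresponding branches of $v'$ points away from $v$, which again gives such a pair.

So whp the nodes with tree balls and three large branches have distinct colors. Only $N^{o(1)}$ nodes have a ball that is not a tree, and each shares its color with at most one of the former nodes.

Let the search rule return $\{v\}$ if $v$ has three large branches among its descendants. Its success probability is bounded below, because $\lim_k\mathcal Z_k/d^k$ exceeds one with positive probability. Both conditions of Lemma B.2 hold, and the theorem follows. ∎

### B.3 Proof of Theorem 4.5

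The network computes the patterns and applies the views of Appendix A. We show that large clusters are common and that their fingerprints are unique.

**Lemma B.3.** *Start from a carrier in the tree whose parent is a carrier, and consider only its own subtree. With probability bounded below uniformly in $N$, there is a terminal $C$ for which its $C$-cluster contains at least $e^{\sqrt{\log N}}$ markers.*

*Proof.* Explore a $C$-cluster by examining carriers one at a time. Each has an independent pattern $x$ and adds $c(x)\mathbf 1\{x\in C\}$ carriers to the queue.

If the last level used in $C$ is $j$, reveal $x$ only when it belongs to $C_0$ or to a switch set of level at most $j$. Otherwise call the carrier *pending*. Given everything revealed, the patterns of pending carriers are independent, with law $P$ conditioned to avoid those sets.

Suppose $C$ has deficit $\epsilon$ and its cluster has at least $\epsilon^{-2}$ pending carriers. Put $j'=j(\epsilon)$. Each pending carrier lies in a given $S_{j',u}$ with probability at least $\epsilon/2$. Except with probability $j'^3e^{-c/\epsilon}$, each of the $j'^3$ sets contains at least $1/(4\epsilon)$ pending carriers.

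Each of these is a switch and has one unexamined carrier child. For every $u$, run the exploration for $C\cup S_{j',u}$ from the children of the switches in $S_{j',u}$. These explorations take place in disjoint subtrees, so they are independent.

In each exploration, the queue length is a random walk started at height at least $1/(4\epsilon)$. Its steps are uniformly bounded and have mean between $-\epsilon/2$ and $0$. Their variance is bounded below, because a step equals $-1$ with probability at least $P(x_0)$. By the invariance principle, for any constant $A$ there is $c_A>0$ such that, for all small $\epsilon$, the queue survives $A\epsilon^{-2}$ steps with probability at least $2c_A$.

An examined carrier is pending with probability at least $P(x_0)$, and is a marker with a fixed positive probability. Choose $A$ large. Then, with probability tending to one as $\epsilon\to0$, a sequence of $A\epsilon^{-2}$ independent patterns contains at least $16\epsilon^{-2}$ of each. Every successor has deficit $\epsilon'\ge\epsilon/4$. Therefore, except with probability
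$$j'^3e^{-c/\epsilon}+(1-c_A)^{j'^3},\tag{8}$$
some successor has at least $\epsilon'^{-2}$ pending carriers and at least $\epsilon'^{-2}$ markers. Choose the first such successor and repeat. This choice depends only on revealed information.

The levels strictly increase and $\epsilon\asymp\beta^{j'}$. So the bounds (8) sum to less than $1/2$ if we start below a sufficiently small constant deficit $\epsilon_1<\epsilon(C_0)$.

It remains to start the process. Follow any fixed sequence of successors from $C_0$ to the first set with deficit at most $\epsilon_1$. Its deficit is at least $\epsilon_1/4$. The set $C_0$ contains a pattern with $c(x)\ge2$, since otherwise $w(C_0)\le1-P(x_0)<1-\epsilon_0$. Hence, with a fixed positive probability, the $C_0$-cluster has at least $16\epsilon_1^{-2}$ boundary carriers with pattern $x_0$. These are pending for every set in the family. The starting condition thus holds with probability bounded below, and the lemma follows. ∎

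**Lemma B.4.** *Whp the following holds in $G$ for every terminal $C$. If a $C$-cluster contains between $e^{\sqrt{\log N}}$ and $e^{(\log N)^{0.6}}$ markers, then no other $C$-cluster has its fingerprint.*

*Proof.* Call the eleven pendant stars of a marker its *bundle*. Exchanging the bundles of two markers with the same label preserves the probability of the graph given $g$. It changes no other carrier's pattern, because patterns stop at carriers. It changes no $C$-cluster, because $C$ contains all marker patterns.

Condition on $g$ and on the graph up to these exchanges. The clusters are now fixed, and the bundles are uniformly permuted within each label. By Lemma B.5 we may assume that every label has $\Theta(N)$ markers, and that a fraction $\Theta(\beta^j)$ of its bundles belong to each $D_{j,u}$. Here we use $\beta^J=N^{-o(1)}$.

Fix distinct $C$-clusters $\mathcal K,\mathcal K'$, where the number $s$ of markers in $\mathcal K$ is in the stated range. Choose $j\le J$ with $s\beta^j\asymp1$. Then $j\ge c\sqrt{\log N}$.

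Suppose first that $\mathcal K'$ has at most $\sqrt N$ markers, and reveal their bundles. This does not change the order of any of the fractions above. For $u=1,\dots,j^3$ in turn, reveal which markers of $\mathcal K$ receive a bundle in $D_{j,u}$. While at least $s/2$ markers remain unassigned, the conditional probability that none does lies in $[c,1-c]$. The probability that more than $s/2$ markers are assigned during this process is at most $2^s(Cj^3/s)^{s/2}$. So the fingerprints agree with probability at most
$$(1-c)^{j^3}+2^s(Cj^3/s)^{s/2}\le e^{-c'(\log N)^{3/2}}.$$

If $\mathcal K'$ has more than $\sqrt N$ markers, it meets every $D_{j,u}$ except with probability $e^{-N^{1/2-o(1)}}$. The same sequential argument bounds the probability that $\mathcal K$ meets them all.

A union bound over $N^{o(1)}$ sets $C$ and at most $N^2$ pairs of clusters completes the proof. ∎

We now verify the conditions of Lemma B.2. The degrees of carriers with a pattern in any terminal set are bounded by a constant. Fix an odd number $\Delta$ above this bound. From $v$, the search rule looks for a child $v_1$ of degree $\Delta$ whose first child $v_2$ is a carrier. The node $v_1$ belongs to no cluster, so the clusters of $v_2$ lie in its own subtree. The rule explores the $C$-cluster of $v_2$ for every terminal $C$. It returns one whose number of markers is in the range of Lemma B.4, if there is one.

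For each terminal $C$, the expected number of examined carriers is $1/\epsilon(C)\le4e^{\sqrt{\log N}}$. Including all nodes within a fixed distance multiplies this by a constant. Summing over $C$ and applying Markov's inequality, the total is at most $e^{(\log N)^{0.6}}$ whp. Together with Lemma B.3, this proves (i).

By Lemma B.5, for all but $o(N)$ starting nodes these explorations in $G$ meet no surplus edge. The returned sets are then actual clusters. By Lemma B.4, each is exactly the set of nodes that have a pattern in $C$ and a given fingerprint for $C$. It is therefore a beacon, which proves (ii). Lemma B.2 completes the proof. ∎

### B.4 Proof of Corollary 4.6

Put $\mathcal L(G,g')=\mathbb P(G\mid g')/\mathbb Q(G)$, and let $\mathcal L(G)$ be its average over $g'\sim\pi^{\otimes N}$. Changing one edge changes either logarithm by $O(1)$. By the Efron–Stein inequality, applied to the labels and edge variables, $\log\mathcal L(G)$ has variance $O(N)$ under any of our models. Let $\hat G$ be the graph from Lemma B.2.

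**(a)** By Assumption 4.2, $\log\mathcal L(G)\ge cN$ whp under $\mathbb P$, for some $c>0$. By Markov's inequality, $\log\mathcal L(G)\le\sqrt N$ whp under $\mathbb Q$. For small $\varepsilon$, comparing $\log\mathcal L(\hat G)$ with $cN/2$ gives the test.

Let $\mu_G$ be the posterior law of the labels. A direct calculation gives
$$\mathbb E[\mathcal L(G,g')\mid g]=\prod_{i<j}\Big(1+\frac d{N-d}(\kappa_{g_ig_j}-1)(\kappa_{g'_ig'_j}-1)\Big)\le e^{CN\operatorname{ov}(g',g)^2+C},$$
where the inequality uses $\kappa\pi=\mathbf 1$. By Markov's inequality, there is $\eta>0$ such that whp
$$\mu_G\{g':\operatorname{ov}(g',g)\le2\eta\}\le e^{-cN/2}.$$
Also $\mu_{\hat G}\le e^{C\varepsilon N}\mu_G$. So for small $\varepsilon$, a sample from $\mu_{\hat G}$ has overlap above $2\eta$ whp.

It remains to turn this sample into a node-level output. Color the nodes of $U$ by their unique colors, the nodes of $G-Z$ by their rooted components with attachments to $U$, and the nodes of $Z\setminus U$ by one further color. The color classes are the orbits of the color-preserving automorphisms of $\hat G$. The network builds a canonical colored copy $G^*$ and uses the shared seed to sample $g^*\sim\mu_{G^*}$. Each node outputs the empirical distribution of $g^*$ on its color class.

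Let $\psi:\hat G\to G^*$ be a uniformly random color-preserving isomorphism. Then $g^*\circ\psi$ has law $\mu_{\hat G}$, and the output is its average over $\psi$. The images of nodes in components of different kinds are independent. For two distinct components of a kind that occurs $k$ times, the images are within $O(1/k)$ of independent in total variation. Treating the nodes of $Z\setminus U$ as singleton components, each average in the definition of overlap has variance
$$O\Big(N^{-2}\sum_{\text{components }\mathcal T}|\mathcal T|^2\Big)=o_P(1)$$
over $\psi$. The output therefore has overlap at least $\eta$ whp.

**(b)** We first show that
$$\liminf_NN^{-1}\mathrm{KL}(\mathbb P_\lambda\,\|\,\mathbb P_{\lambda'})>0\qquad\text{if }d\lambda^2>1\text{ and }\lambda'\ne\lambda.\tag{9}$$
The case $\lambda'=0$ is Assumption 4.2.

Split the nodes into $V_1$ and $V_2$ with $|V_2|=\lfloor\alpha N\rfloor$, where $\alpha>0$ and $(1-\alpha)d\lambda^2>1$. Abbe & Sandon (2018) prove that, above the Kesten–Stigum threshold, an algorithm finds a set whose densities in some two communities differ by a positive constant whp. Apply it to $G[V_1]$, and let $x$ be the indicator of this set, centered on $V_1$. Put
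$$m_a=\frac KN\sum_{i\in V_1,\,g_i=a}x_i,\qquad\sigma^2=\frac1K\sum_am_a^2.$$
Under $\mathbb P_\lambda$, the quantity $\sigma^2$ is bounded below whp.

For $k=2,3$, let $NX_k$ be the sum of $x_ix_j$ over paths of length $k$ whose endpoints $i,j$ lie in $V_1$ and whose interior nodes lie in $V_2$ and have degree two. Condition on $g$ and $G[V_1]$. Suppose the label frequencies in both parts are within $\xi$ of uniform, which fails with exponentially small probability. Under any parameter $\lambda''$, the conditional mean of $X_k$ is
$$\tfrac12(\alpha e^{-d})^{k-1}(d\lambda'')^k\sigma^2+O(\xi)+o(1).$$
Each edge changes $NX_k$ by $O(1)$, and the edge variances sum to $O(N)$. The martingale Bernstein inequality therefore gives exponential concentration.

Consequently $X_3-\alpha de^{-d}\lambda'X_2$ is $O(\xi)$ with probability $1-e^{-\Omega(N)}$ under $\lambda'$. Under $\lambda$, whp its absolute value is at least a positive constant minus $O(\xi)$. Taking $\xi$ small and applying data processing proves (9).

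On $I^2$, the functions $N^{-1}\mathrm{KL}(\mathbb P_\lambda\|\mathbb P_{\lambda'})$ are uniformly Lipschitz. Indeed, $\log\mathcal L_\lambda(G)$ has derivative $O(N+|E(G)|)$ in $\lambda$, and two models can be coupled to differ in $O(N|\lambda-\lambda'|)$ edges on average. By compactness, (9) holds with a uniform constant $c$ over pairs with $|\lambda-\lambda'|\ge\delta$.

Let $\hat\lambda$ maximize $\mathcal L_{\lambda'}(\hat G)$ over a finite grid in $I$. If the mesh and $\varepsilon$ are small compared with $c$, then whp the grid point nearest to $\lambda$ has larger likelihood than every grid point at distance at least $\delta$ from $\lambda$. ∎

### B.5 Auxiliary Lemmas

An *exploration* starts from given roots. It repeatedly chooses a discovered node and reveals its undiscovered neighbors, in random order, with their labels. The discovery edges form a forest. All other edges among discovered nodes are *surplus*.

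On the tree, the root has label law $\pi$, and a child of a node with label $a$ has label $b$ with probability $\kappa_{ab}\pi_b$. For the multigraph model, tree edges also carry fair orientations.

**Lemma B.5** (Tree approximation)**.** *Under Assumption 4.1, the following hold for both the simple graph and the multigraph.*

*(a) Given the root labels, each discovery forest with $s\le N^{1/3}$ nodes has $1+O(s^2/N)$ times its probability on independent trees. Given the forest, there are at least $k$ surplus edges with probability $O((s^2/N)^k)$, for $k=1,2$.*

*(b) Let $\phi_i$ be a function, bounded by $N^{o(1)}$, of an exploration from $i$ that is stopped at $N^{o(1)}$ nodes. Then*
$$\mathbb E\Big(\sum_i\phi_i-N\,\mathbb E_{\rm tree}\phi\Big)^2\le N^{1+o(1)}.$$
*In particular, any $N^{o(1)}$ such sums with common bounds are whp all within $N^{0.505}$ of their tree values.*

*Proof.* With $s_0$ roots, the other nodes can be named in $N^{s-s_0}(1+O(s^2/N))$ ways. A child with label $b$ of a node with label $a$ contributes $\pi_bB_{ab}/N$. Required non-edges among the $s$ nodes contribute $1+O(s^2/N)$. If $s'$ nodes have had their neighbors revealed, each outside node avoids them with probability $1-s'd/N+O(s^2/N^2)$, by Assumption 4.1. Including the factorials for the random orders gives the tree probability, with the stated error. Surplus edges occur independently, at rate $O(1/N)$ per pair. This proves (a).

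Applying (a) with one root and with two roots gives $\mathbb E\phi_1$ and $\mathbb E\phi_1\phi_2$ up to errors $N^{-1+o(1)}$. This proves the bound in (b), and Chebyshev's inequality gives the last statement. ∎

**Lemma B.6** (Exponential moments)**.** *On the tree, let $k_x$ be the number of children of $x$, let $\varphi(k)=d+\log k!$, and let $W_r=\sum_x\varphi(k_x+2)$, summed over generation $r$. There is $\theta>0$ with $\sup_r\mathbb E\exp(\theta d^{-r}W_r)<\infty$. Consequently, for $r=o(\log N)$, all balls of radius $r$ in $G$ have at most $d^r\log^2N=N^{o(1)}$ nodes, except with probability $O(N^{-10})$.*

*Proof.* The function $u\mapsto\log\mathbb Ee^{u\mathcal Z_r}$ is the $r$th iterate of $u\mapsto d(e^u-1)$, and $d(e^u-1)\le du(1+u)$ on $[0,1]$. Starting from $u=\theta d^{-r}$ with $\theta$ small, the $k$th iterate stays below $2\theta d^{k-r}$ for $k\le r$. The variable $\varphi(k_x+2)$ has a finite exponential moment, so
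$$\mathbb E\big[e^{\theta d^{-r}W_r}\mid\mathcal Z_r\big]\le e^{C\theta d^{-r}\mathcal Z_r}.$$
This proves the first statement. The second follows from Markov's inequality, Lemma B.5(a) for the stopped exploration, and a union bound. ∎

**Lemma B.7** (Local limit theorem; Richter, 1958)**.** *Let $S_M$ be a sum of $M$ independent copies of a finitely supported vector in $\mathbb Z^k$ whose support contains zero and all unit vectors. Let its mean be $\mu$ and its covariance $\Sigma$. Uniformly over lattice points $M\mu+s$ with $|s|\le M^{0.6}$,*
$$\Pr(S_M=M\mu+s)=\frac1{(2\pi M)^{k/2}\sqrt{\det\Sigma}}\exp\Big\{-\frac{s^{\mathsf T}\Sigma^{-1}s}{2M}+O\Big(M^{-1/2}+\frac{|s|^3}{M^2}\Big)\Big\}.$$
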